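# One Linear Time-Varying Controller for Diverse Agents: Exact Solvability of Synchronization and a $\pi/4$ Threshold in Interaction Quality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies output synchronization of heterogeneous discrete-time agents. The agents share known semisimple modes on the unit circle, have nonsingular residues at these modes, and may have nonlinear stable parts of finite gain. Each agent measures only a weighted sum of relative outputs over a fixed digraph with a spanning tree. Phase-based time-invariant designs require the agent diversity and the essential phase of the graph to sum to less than $\pi/2$, and use more controllers otherwise. We allow the controller to vary with a common clock. We construct one linear controller, depending only on the modes and the number of inputs, that synchronizes every network that any uniform linear controller can synchronize with finite control energy. These are exactly the networks in which a weighted average of the inverse residues of the root agents is nonsingular at each mode. If the controller is switched off at one root, every network synchronizes. We then consider stable periodic controllers that must serve networks of all sizes with bounded in-degree. For any bound on the essential phase below $\pi/4$, such a controller exists for compact sets of residues and a given gain bound if and only if all convex combinations of the inverse residues are nonsingular at each mode. This equivalence fails for every bound above $\pi/4$. Finally, for the class of all multi-input integrators with bounded residues of phase at most $\alpha$, on graphs of essential phase at most $\theta$, the exact trade-off is $\min\{\alpha,\theta\}+\theta\le\pi/2$.

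## I. Introduction

Synchronization asks a group of agents to approach a common trajectory using local information. For identical integrators, one small gain used by every agent suffices whenever the graph has a spanning tree [1], [2]. For heterogeneous agents one can design a controller for each agent, but the design effort then grows with the network. This raises two questions. How many different controllers does a heterogeneous network need? When is one enough?

Wang, Chen and Qiu [3] studied the second question using matrix phases [4]. Mao, Wang, Chen and Qiu [5] defined the *diversity* of a set of residue matrices and measured *interaction quality* by the essential phase of the Laplacian. They proved that one linear time-invariant (LTI) controller per strongly connected component suffices if, at each persistent mode and in each component,

$$\text{diversity}+\text{essential phase}<\pi/2. \tag{1}$$

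When (1) fails, they divide the agents into clusters with separate controllers. They left open in what sense (1) is necessary. Wu, Ding and Qiu [6] gave algorithms for minimizing the number of clusters; their example with 50 agents uses 13 controllers. All of these designs use the residues of the agents.

Adaptive control offers another approach. Agents whose scalar high-frequency gains have unknown and different signs can be synchronized by nonlinear adaptive laws; see [7], [8] and the references there. For a single plant, universal nonlinear controllers go back to Mårtensson [9]. It is also known that linear periodic controllers can do much more than LTI controllers in simultaneous stabilization and adaptation [10], [11]. In a network these single-plant methods face an extra difficulty. Agents that run the same controller all probe at once, so each sees its own response mixed with those of its neighbors.

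This paper determines the number of linear controllers that a network of the type in [5] needs when time variation is allowed.

1. **One or two controllers suffice.** One fixed controller works on every network for which a uniform linear controller exists, and we characterize these networks exactly (Theorem 1). On the remaining networks it suffices to give one root the zero controller (Corollary 1). Neither the residues nor the graph need be known.
2. **Essential phase $\pi/4$ is a threshold.** Below it, one stable periodic controller serves all networks of bounded in-degree built from a compact set of residues of diversity less than $\pi/2$, with nonlinear parts of bounded gain. The exact condition is a convex hull condition. Above $\pi/4$ that condition is no longer sufficient (Theorem 2).
3. **Above the threshold, the trade-off (1) is tight in the worst case.** For the class of all multi-input integrators with bounded residues in a given phase sector, the non-strict form of (1) is then necessary for every stable periodic controller (Theorem 3).

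The main idea is to let the network align its own agents. Let $L$ be the Laplacian and $N$ the block diagonal matrix of residues. Simultaneous probing lets the agents apply $LN^*$ to a signal, although none of them knows $L$ or $N$. Using $LN^*$ in place of the aligning matrix of [5] turns $N$ into $NLN^*$. After diagonal scaling, this is a congruence of $L$, so its phases do not depend on the agents. Transposition by probing is borrowed from data-driven multivariable control [12], [13], and polynomial filters are well known in consensus [14]. To our knowledge, their use for self-alignment and the resulting theorems are new.

Section II collects preliminaries and Section III states the problems. Section IV develops self-alignment. Section V gives the controllers and the main results, Section VI an example, and Section VII the conclusion. The theorems are proved in the appendices.

*Notation.* The imaginary unit is $\mathrm j$. We write $X'$, $\bar X$ and $X^*$ for the transpose, conjugate and conjugate transpose, and $\mathrm{Re}\,X=(X+X^*)/2$. Norms are Euclidean, spectral or $\ell_2$ norms. The operator $\Gamma_t$ truncates a signal after time $t$. For $0\le\theta<\pi$, let $\Sigma_\theta=\{0\}\cup\{s\ne0:|\angle s|\le\theta\}$. When an $n\times n$ matrix $X$ acts on $n$ stacked vectors, it means $X\otimes I$. The $m\times m$ matrix units are $E_{ab}$.

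## II. Preliminaries

### A. Matrix phases

For $0\le\theta<\pi/2$, call $X$ *$\theta$-sectorial* if $x^*Xx\in\Sigma_\theta$ for all $x$. For nonzero $X$, this says that its phases lie in $[-\theta,\theta]$. Such a matrix equals $P^{1/2}(I+\mathrm jY)P^{1/2}$, where $P=\mathrm{Re}\,X\ge0$, $Y=Y^*$ and $\|Y\|\le\tan\theta$. Therefore

$$|y^*Xx|\le\sec\theta\,(x^*Px)^{1/2}(y^*Py)^{1/2}. \tag{2}$$

In particular, $x^*Xx=0$ implies $Xx=0$.

**Lemma 1** ([4]). *If $X$ is $\theta_1$-sectorial and $Y$ is $\theta_2$-sectorial, then the eigenvalues of $XY$ lie in $\Sigma_{\theta_1+\theta_2}$.*

*Proof.* Let $XYx=sx\neq0$ and $y=Yx$. Since $Xy\ne0$, we have $0\ne y^*Xy=s\,\overline{x^*Yx}$. ∎

The diversity $\mathrm{div}(\mathcal N)$ of a set of nonsingular matrices is the infimum of the $\alpha<\pi/2$ for which some nonsingular $K$ makes every $NK$, $N\in\mathcal N$, $\alpha$-sectorial. It is $\pi/2$ if there is no such $\alpha$ [5].

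### B. Graph theory

Consider a digraph with $n$ nodes, weights $a_{ij}\ge0$ and Laplacian $L$, so that $(Ly)_i=\sum_ja_{ij}(y_i-y_j)$. We always assume that it has a spanning tree. Then $\ker L$ is spanned by $\mathbf 1$. There is a unique $v\ge0$ with $v'L=0$ and $v'\mathbf 1=1$, and $v_i>0$ exactly when $i$ is a root.

Ordering the nodes by strongly connected components makes $L$ block lower triangular, with diagonal blocks $L_{jj}$. The essential phase $\phi_{\rm ess}(L_{jj})$ is the infimum of the $\theta$ for which $D^{-1}L_{jj}D$ is $\theta$-sectorial for some positive diagonal $D$. By [3, Lemmas 4 and 5],

$$\phi(L):=\max_j\phi_{\rm ess}(L_{jj})<\pi/2 .$$

For $0\le\theta<\pi/2$, let $\mathcal G_\theta$ be the class of graphs of any size that have a spanning tree, in-degrees $L_{ii}\le1$, and $\phi(L)\le\theta$.

## III. Problem Formulation

Let $\mu_1,\dots,\mu_r$ be distinct points of the unit circle, forming a set closed under conjugation. Following [5], agent $i$ has $m$ real inputs and outputs and the dynamics

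$$x_{li}(t+1)=\mu_lx_{li}(t)+N_{li}u_i(t),\qquad y_i=\sum_{l=1}^rx_{li}+d_i,\qquad d_i=\boldsymbol\Delta_iu_i . \tag{3}$$

The residues $N_{li}\in\mathbb C^{m\times m}$ are nonsingular. All tuples indexed by $l$ are *conjugate symmetric*: their entries at conjugate modes are conjugate. The operator $\boldsymbol\Delta_i$ is causal and may be nonlinear. For some finite gain $\delta$ and offset $\beta$, it satisfies

$$\|\Gamma_t\boldsymbol\Delta_iu\|\le\delta\|\Gamma_tu\|+\beta\quad\text{for all }u,t. \tag{4}$$

The offset accounts for its initial condition. An agent is an *integrator* if $r=1$, $\mu_1=1$ and $\boldsymbol\Delta_i=0$.

Agent $i$ measures only $e_i=(Ly)_i$. A *uniform linear controller* is a causal linear operator $\mathbf C$, possibly time-varying, with $u_i=\mathbf Ce_i$ for every $i$. Thus the agents share a clock, but they have no identifiers and exchange no controller states.

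The network *synchronizes* if the loop is well posed and, for all initial conditions, $y_i(t)-y_j(t)\to0$ for all $i,j$ and $u\in\ell_2$. The last requirement excludes agreement maintained by persistent forcing.

**Problem 1.** Decide whether a given network has a synchronizing uniform linear controller, and construct one.

A *stable periodic controller* is a finite-dimensional, exponentially stable linear system with periodic coefficients. Its initial state counts among the initial conditions. The stable LTI controllers of [5] are the case of period one.

**Problem 2.** Given a class of agents, decide whether one stable periodic controller synchronizes every network of these agents on every graph in $\mathcal G_\theta$.

## IV. Self-Alignment through the Network

Write $N_l=\mathrm{diag}\{N_{l1},\dots,N_{ln}\}$ and define

$$H_l=\sum_{i=1}^nv_iN_{li}^{-1},\qquad A_l=LN_lLN_l^* . \tag{5}$$

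**Definition 1.** A network is *nondegenerate* if $H_1,\dots,H_r$ are nonsingular.

This condition involves only the roots. For a given graph it holds for almost all residues. It also follows from the rank requirement for internal stability in [3, Section 2], applied to a uniform LTI controller.

Nondegeneracy is much weaker than (1). If $\mathrm{div}(\mathcal N)<\pi/2$, there is a $K$ with $\mathrm{Re}(NK)>0$, and hence $\mathrm{Re}(K^{-1}N^{-1})>0$, for all $N\in\mathcal N$. Consequently,

$$\mathrm{div}(\mathcal N)<\pi/2\ \Longrightarrow\ \text{every matrix in }\mathrm{conv}\{N^{-1}:N\in\mathcal N\}\text{ is nonsingular.} \tag{6}$$

The disagreement at mode $l$ is $z_l=Lx_l$. It belongs to the range of $L\otimes I$, which is

$$\mathcal Z=\Big\{z:\sum_iv_iz_i=0\Big\}.$$

**Lemma 2.** *For arbitrary residues, the eigenvalues of $A_l$ lie in $\Sigma_{2\phi(L)}$. If the network is nondegenerate, then $LN_l$ and $A_l$ map $\mathcal Z$ bijectively onto itself. In that case $A_l|_{\mathcal Z}$ has no eigenvalue in $(-\infty,0]$.*

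*Proof.* The matrix $A_l$ is block lower triangular. Fix $\theta\in(\phi(L),\pi/2)$ and choose $D$ so that $X=D^{-1}L_{jj}D$ is $\theta$-sectorial. Let $N$ be the $j$th diagonal block of $N_l$. Since $D\otimes I$ commutes with $N$ and $N^*$, the $j$th diagonal block of $A_l$ is similar to $X(NXN^*)$. Both factors are $\theta$-sectorial. Apply Lemma 1 and let $\theta$ decrease to $\phi(L)$.

Suppose $z\in\mathcal Z$ and $LN_lz=0$. Then $z_i=N_{li}^{-1}c$ for a common vector $c$, and $z\in\mathcal Z$ gives $H_lc=0$. So $z=0$. The same argument with $H_l^*$ applies to $LN_l^*$. Finally, $2\phi(L)<\pi$. ∎

## V. Synchronization Controller Design

### A. The probing cycle

A *cycle* consists of finitely many windows of $T$ samples each. The controller clears its memory at the start of every cycle. Count time from that start and set $\xi_l(t)=\mu_l^{-t}x_l(t)$, so that

$$\xi_l(t+1)=\xi_l(t)+\mu_l^{-t-1}N_lu(t).$$

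For a given window, let $V=[\mu_l^t]$, with rows indexed by the times $t$ in the window and columns by $l$. The diagonal entries of $V^*V$ equal $T$, and the other entries are bounded independently of the window. Fix $T_0$ such that $V^*V\ge(T/4)I$ for all $T\ge T_0$.

All agents perform the following operations simultaneously, each on its own data. We describe the effects in stacked form. Here $\|d\|$ is taken over the duration of the operation, and $c=(c_l)$ is conjugate symmetric.

* **Read.** Set $u=0$ for one window and apply $(V^*V)^{-1}V^*$ to the samples of $e$. This returns $L(\xi_l+\eta_l)$ at each mode, with $\|\eta\|\le2\|d\|/\sqrt T$.
* **Write $c$.** For one window, apply the input of least norm that satisfies $\sum_t\mu_l^{-t-1}u(t)=c_l$ for all $l$. This adds $N_lc_l$ to $\xi_l$. We have $\|u\|\le2\|c\|/\sqrt T$, so $\xi_l$ stays within $2\|N_l\|\|c\|$ of its starting value during the window.
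* **Query $c$.** Read, write $c$, read, and write $-c$. This restores $\xi$ exactly. The difference of the readings is $LN_lc_l+L\eta_l$, with $\|\eta\|\le4\|d\|/\sqrt T$.
* **Adjoint query $c$.** For each pair $(a,b)$, query $(E_{ab}\bar c_l)_l$, conjugate the result, and multiply it by $E_{ab}$. Add the $m^2$ results. Since $\sum_{a,b}E_{ab}\bar N_{li}E_{ab}=N_{li}^*$, the sum is $LN_l^*c_l+L\eta_l$, with $\|\eta\|\le4m^2\|d\|/\sqrt T$.

Least-squares and least-norm solutions are unique. Hence all results are conjugate symmetric and all applied inputs are real. Every operation is linear over $\mathbb R$.

For a real polynomial $q$, the cycle $\mathrm{Cyc}(q,T)$ has three steps.

1. Read, obtaining $\hat z_l$.
2. Evaluate $q(A_l)\hat z_l$ by Horner's rule. Each multiplication by $A_l$ is an adjoint query followed by a query.
3. Apply an adjoint query to the result, obtaining $c$, and write $-c$.

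Any sequence of cycles defines a strictly causal uniform linear controller, so the loop is well posed. Let $\tau$ be the length of the cycle, and let $z=(z_l)$ and $z^+$ be the disagreements at its start and end. If $d=0$, then

$$z_l^+=\mu_l^\tau\,p(A_l)z_l,\qquad p(s)=1-sq(s). \tag{7}$$

The next lemma allows any signal $d$, and any real coupling matrix in place of $L$.

**Lemma 3.** *For each $q$ and $b>0$ there is a constant $R=R(q,b)\ge1$, independent of the network and of $T\ge T_0$, with the following property. If $\|L\|\le b$ and all $\|N_l\|\le b$, then over one cycle, with $\varepsilon=R/\sqrt T$,*

$$\|z^+\|\le\|(p(A_l)z_l)_l\|+\varepsilon\|d\|,\qquad \|u\|\le\varepsilon(\|z\|+\|d\|),\qquad \max_t\|z(t)\|\le R\|z\|+\varepsilon\|d\|. \tag{8}$$

*Proof.* The number of operations depends only on $q$ and $m$. By induction over the operations, each written vector is its value for $d=0$, of size $O(\|z\|)$, plus an error of size $O(\|d\|/\sqrt T)$. The constants depend only on $q,b,m,r$. Only the final write has a lasting effect on $\xi$, which with (7) gives the first bound. The other two follow from the bounds for a write. ∎

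### B. Synchronization under a universal controller

For $k\ge1$, let

$$\Omega_k=\{s:1/k\le|s|\le k,\ |\angle s|\le\pi-1/k\}.$$

This set is compact and has connected complement. By Runge's theorem [15], any function holomorphic near such a set is a uniform limit of polynomials on it. Choose a polynomial $q_k$ with $|q_k(s)-1/s|\le k^{-2}$ on $\Omega_k$. By symmetry, its coefficients can be taken real. Then $p_k(s)=1-sq_k(s)$ satisfies $|p_k|\le1/k$ on $\Omega_k$.

Choose a nondecreasing sequence $R_k\ge R(q_k,k)$, and positive integers $T_k,n_k$ with

$$T_k\ge\max\{T_0,(kR_kR_{k+1})^2\},\qquad 2^{n_k}\ge kR_{k+1}. \tag{9}$$

The controller $\mathbf C_\star$ runs stages $k=1,2,\dots$ in turn. Stage $k$ repeats $\mathrm{Cyc}(q_k,T_k)$ exactly $n_k$ times. This controller depends only on $m$ and $\mu_1,\dots,\mu_r$.

**Theorem 1.** *For any network of agents (3)–(4) on a graph with a spanning tree, the following are equivalent.*

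1. *Some uniform linear controller synchronizes the network.*
2. *The network is nondegenerate.*
3. *The controller $\mathbf C_\star$ synchronizes the network.*

*When these hold, the stable periodic controller that repeats $\mathrm{Cyc}(q_k,T_k)$ forever also synchronizes the network, for every sufficiently large $k$.*

The proof is in Appendix B. The last statement shows that any finite collection of nondegenerate networks has a common stable periodic controller.

**Corollary 1.** *Every such network synchronizes if one root uses the zero controller and all other agents use $\mathbf C_\star$. The least number of distinct linear controllers is therefore one for a nondegenerate network and two otherwise. It is one whenever the residues of the roots have diversity less than $\pi/2$ at each mode, whatever the essential phase.*

*Proof.* Giving root $i$ the zero controller is equivalent to deleting its incoming edges and letting it use $\mathbf C_\star$. In the new graph, $i$ is the only root, so $H_l=N_{li}^{-1}$. Apply Theorem 1 and (6). ∎

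### C. Synchronization under periodic controllers

In Theorem 1, the stage $k$ that suffices depends on the network. Problem 2 requires one periodic controller for all network sizes, and here interaction quality matters again.

Let $\mathcal N_1,\dots,\mathcal N_r$ be nonempty compact sets of nonsingular matrices. The sets at real modes consist of real matrices, and the sets at conjugate modes are conjugate. Fix $\delta\ge0$, and consider all agents with $N_{li}\in\mathcal N_l$ that satisfy (4) with this $\delta$.

**Theorem 2.** *(a) Let $\theta<\pi/4$. Problem 2 is solvable for this class if and only if*

$$\text{every matrix in }\mathrm{conv}\{N^{-1}:N\in\mathcal N_l\}\text{ is nonsingular},\qquad l=1,\dots,r. \tag{10}$$

*A solution repeats $\mathrm{Cyc}(\gamma,T)$ with a constant polynomial $\gamma>0$. The numbers $\gamma$ and $T$ depend only on $\theta$, $\delta$, the modes and the sets $\mathcal N_l$.*

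*(b) For every $\theta\in(\pi/4,\pi/2)$, there is a class of two integrators with $m=2$ that satisfies (10) and for which Problem 2 is not solvable.*

Part (a) is proved in Appendix C and part (b) in Appendix D. By (6), part (a) covers every diversity below $\pi/2$, with no deduction for the essential phase.

To state the exact trade-off, let $0\le\alpha<\pi/2$. Let $\mathcal I_\alpha$ be the class of all integrators whose residue is nonsingular, $\alpha$-sectorial and of norm at most one. This is the class obtained after alignment as in [5] and normalization of the gain.

**Theorem 3.** *(a) One stable periodic controller synchronizes all nondegenerate networks with $\boldsymbol\Delta_i=0$, $\|N_{li}\|\le1$ and graph in $\mathcal G_{\pi/4}$.*

*(b) Let $m\ge2$ and $\alpha,\theta\in[0,\pi/2)$. Problem 2 is solvable for $\mathcal I_\alpha$ on $\mathcal G_\theta$ if and only if*

$$\min\{\alpha,\theta\}+\theta\le\frac\pi2 . \tag{11}$$

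The proof is in Appendix D. The two terms in the minimum correspond to two designs. The controller can accept the phase $\alpha$ of the agents, or use self-alignment to exchange it for the phase $\theta$ of the graph. On this class, no stable periodic controller extends the range that these two designs cover.

**Remark 1.** For stable LTI controllers, the same proof shows that $\alpha+\theta\le\pi/2$ is necessary for every $\theta$. The additional region in (11) is thus due to time variation.

## VI. Example

Place three scalar integrators with residues $1,1,-1$ on a directed cycle with unit weights. The diversity is $\pi/2$ and the essential phase is $\pi/6$, so (1) fails. However, $H_1=1/3$, so the network is nondegenerate. The eigenvalues of $LN_1$ on $\mathcal Z$ are $\lambda_\pm=(1\pm\sqrt5)/2$.

No uniform finite-dimensional LTI controller works. Let its transfer function be $f(\zeta)/g(\zeta)$ in lowest terms, with $g$ monic. The two disagreement modes have the monic characteristic polynomials $(\zeta-1)g(\zeta)-\lambda_\pm f(\zeta)$. These cannot both be positive at $\zeta=1$, so one has a root in $[1,\infty)$.

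For scalar integrators, the effect of $\mathrm{Cyc}(\gamma,T)$ can be obtained in two samples by the alternating gain $u_i(t)=(-1)^t\sqrt\gamma\,e_i(t)$. Indeed, this gives $e(t+2)=(I-\gamma(LN_1)^2)e(t)$. For $\gamma=1/2$ the multipliers are $(1\pm\sqrt5)/4$, and the network synchronizes.

## VII. Conclusion

For agents of the form (3), the only obstruction to synchronization by a uniform linear controller is a singular average of inverse residues. One fixed time-varying controller handles all other networks, and switching it off at one root removes the obstruction. For stable periodic controllers serving all network sizes, essential phase $\pi/4$ is the threshold at which the trade-off between diversity and interaction quality returns.

These are solvability results, and they require a common clock and exact knowledge of the persistent modes. We give no useful rate or transient bound for $\mathbf C_\star$, whose cycles become very long. The endpoint $\theta=\pi/4$ in Theorem 2 remains open. So does the exact condition for an arbitrary prescribed set of residues when $\theta>\pi/4$.

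## Appendix A. Useful Lemmas

The first lemma provides a bound that does not depend on the network size. Its proof uses the contraction property of Dirichlet forms [16].

**Lemma 4.** *Let $\mathcal N$ be a compact set of nonsingular matrices satisfying (10), and let $0\le\theta_1<\psi<\pi/2$. There is a constant $C$ with the following property. Let $X$ be any real $\theta_1$-sectorial matrix with nonpositive off-diagonal entries, let $N$ be block diagonal with blocks $N_i\in\mathcal N$, and let $A=XNXN^*$. Then*

$$\|s(A-sI)^{-1}\|\le C\qquad\text{for all }s\ne0\text{ with }|\angle s|\ge2\psi .$$

*Proof.* Let $S=\mathrm{diag}\{S_i\}$, where $S_i=\begin{bmatrix}0&N_i\\N_i^*&0\end{bmatrix}$. Up to a permutation, $(XS)^2=\mathrm{diag}\{A,XN^*XN\}$. Let $\mathcal B$ be the convex hull of all possible matrices $S_i^{-1}$. It is compact, and by (10) its members are nonsingular.

*Step 1: a test function.* For a unit vector $w\in\mathbb C^{2m}$, the compact convex set $\mathcal Bw$ does not contain zero. So some vector $g_w$ satisfies $\mathrm{Re}(g_w^*Bw)\ge2$ for all $B\in\mathcal B$. With $g_w$ fixed, the lower bound $1$ holds on a neighborhood of $w$. Combine finitely many of these vectors by a Lipschitz partition of unity on the sphere, and extend by positive homogeneity. We obtain a map $g$, with a Lipschitz constant $c_g$ that depends only on $\mathcal N$, such that

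$$g(tw)=tg(w)\ \ (t\ge0),\qquad \mathrm{Re}(g(w)^*Bw)\ge\|w\|^2\ \ (B\in\mathcal B).$$

For a stacked vector $x$, let $g(x)$ have blocks $g(x_i)$.

*Step 2: contraction.* Let $P=\mathrm{Re}\,X$ and $\mathcal E(x)=x^*Px$. The matrix $P$ is positive semidefinite with nonpositive off-diagonal entries. The Perron–Frobenius theorem, applied to its irreducible blocks, gives a vector $h>0$ with $Ph\ge0$ entrywise. Expansion shows that

$$\mathcal E(x)=\sum_{i<j}(-P_{ij})h_ih_j\Big\|\frac{x_i}{h_i}-\frac{x_j}{h_j}\Big\|^2+\sum_ih_i(Ph)_i\Big\|\frac{x_i}{h_i}\Big\|^2 .$$

Since $g(x_i)/h_i=g(x_i/h_i)$, we get $\mathcal E(g(x))\le c_g^2\mathcal E(x)$.

*Step 3: the resolvent.* Let $\lambda\ne0$ satisfy $\psi\le|\angle\lambda|\le\pi-\psi$, and put $f=(X-\lambda S^{-1})x$. The number $x^*S^{-1}x$ is real. Taking the imaginary part of $\bar\lambda x^*f$ therefore gives

$$\sin(\psi-\theta_1)\,\mathcal E(x)\le\|x\|\|f\| .$$

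Steps 1 and 2, together with (2), now give

$$|\lambda|\|x\|^2\le|g(x)^*f|+|g(x)^*Xx|\le c_g\Big(1+\frac{\sec\theta_1}{\sin(\psi-\theta_1)}\Big)\|x\|\|f\| .$$

Hence $\lambda(XS-\lambda I)^{-1}=S^{-1}\lambda(X-\lambda S^{-1})^{-1}$ exists and is uniformly bounded. Every admissible $s$ equals $\lambda^2$ for such a $\lambda$. Multiplying the bounds for $\lambda$ and $-\lambda$ bounds $s((XS)^2-sI)^{-1}$. ∎

The next lemma shows that at weak coupling a stable periodic controller acts through a single matrix.

**Lemma 5.** *For each stable periodic controller there is a real $m\times m$ matrix $K$ with the following property. Connect integrators with residue matrix $N=\mathrm{diag}\{N_i\}$ through $e=\lambda Yx$, where $Y$ is a complex square matrix. Let $M(\lambda)$ be the closed-loop transition matrix over one period. For small complex $\lambda$, the eigenvalues of $M(\lambda)$ near $1$ are those of $I-\lambda G(\lambda)$, where $G$ is analytic and $G(0)=N(Y\otimes K)$.*

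*Proof.* List the agent states first and the controller states second. At $\lambda=0$ the controllers receive no input. To first order in $\lambda$, a controller that starts at rest receives the constant input $\lambda(Yx(0))_i$. Thus

$$M(0)=\begin{bmatrix}I&N(I\otimes W_0)\\0&I\otimes F\end{bmatrix},\qquad \frac{dM}{d\lambda}(0)\begin{bmatrix}I\\0\end{bmatrix}=\begin{bmatrix}N(Y\otimes W_1)\\Y\otimes W_2\end{bmatrix}.$$

The real matrices $F,W_0,W_1,W_2$ depend only on the controller, and $F$ is Schur stable. So the eigenvalue $1$ of $M(0)$ is semisimple. Dual right and left bases of its eigenspaces are

$$U_R=\begin{bmatrix}I\\0\end{bmatrix},\qquad U_L=\begin{bmatrix}I&N(I\otimes W_0(I-F)^{-1})\end{bmatrix}.$$

By analytic reduction at a semisimple eigenvalue [17], the restriction of $M(\lambda)$ to the corresponding spectral subspace is similar to an analytic matrix $I+\lambda U_L\frac{dM}{d\lambda}(0)U_R+O(\lambda^2)$. Take $K=-W_1-W_0(I-F)^{-1}W_2$. ∎

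**Lemma 6.** *Suppose a stable periodic controller synchronizes identical integrators with residue $N$ on every graph in $\mathcal G_\theta$. Then the eigenvalues of $NK$ lie in $\Sigma_{\pi/2-\theta}$. If $\theta>\pi/4$, or if the controller is LTI, then $K$ is nonsingular.*

*Proof.* Let $\Pi$ be the cyclic permutation matrix of order $n\ge3$, with $\cot(\pi/n)\ge\tan\theta$. For $0<\rho\le1$ and $0\le\kappa\le1/2$, consider the Laplacian

$$\rho\,[(1-\kappa)(I-\Pi)+\kappa(I-\Pi')]. \tag{12}$$

It is normal, with eigenvalues $\rho[1-\cos\omega-\mathrm j(1-2\kappa)\sin\omega]$ for $\omega\in(2\pi/n)\mathbb Z$. Its largest phase is $\arctan((1-2\kappa)\cot(\pi/n))$, and an eigenvalue attains this phase. By varying $\kappa$ and $\rho$, every sufficiently small nonzero $\lambda\in\Sigma_\theta$ occurs as an eigenvalue of a graph (12) in $\mathcal G_\theta$.

The corresponding eigenvector is orthogonal to $\mathbf 1$. Along it, the network reduces to the system of Lemma 5 with $Y=1$. Synchronization forces the agent state of this system to zero, and the stable controller's state then tends to zero too. So $M(\lambda)$ is Schur stable, and

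$$\mathrm{Re}(\lambda g)>0\quad\text{for every eigenvalue }g\text{ of }G(\lambda). \tag{13}$$

Letting $\lambda\to0$ along each ray of $\Sigma_\theta$ proves the first claim.

Suppose $K$ is singular. Let $h(\lambda)$ be the sum of the eigenvalues of $G(\lambda)$ that tend to zero. It is analytic, being the trace of $G(\lambda)$ on a separated spectral subspace, and $h(0)=0$. By (13), $\lambda h(\lambda)$ has positive real part for small nonzero $\lambda\in\Sigma_\theta$. Its leading term is $c\lambda^k$ with $c\ne0$ and $k\ge2$. The argument of this term covers an interval of length $2k\theta$. Hence $2k\theta\le\pi$, and so $\theta\le\pi/4$.

For an LTI controller, $-K$ is the DC gain. A nonzero vector in $\ker K$ gives a nonzero equilibrium of the reduced system, which contradicts Schur stability. ∎

## Appendix B. Proof of Theorem 1

Clearly 3) implies 1).

*1) implies 2).* Since $\sum_iv_ie_i=0$, linearity and uniformity give $\sum_iv_iu_i=0$. Suppose $a^*H_l=0$ with $a\ne0$, and set

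$$\sigma(t)=a^*\sum_iv_iN_{li}^{-1}x_{li}(t)=a^*\sum_iv_iN_{li}^{-1}\big(x_{li}(t)-x_{l1}(t)\big).$$

The first expression gives $\sigma(t+1)=\mu_l\sigma(t)$. Choose initial states with $\sigma(0)\ne0$.

If the network synchronizes, then $u\in\ell_2$, and $d\in\ell_2$ by (4). So both tend to zero. For $k=0,\dots,r-1$,

$$y_i(t+k)-y_1(t+k)=\sum_{l'}\mu_{l'}^k\big(x_{l'i}(t)-x_{l'1}(t)\big)+o(1).$$

Inverting the Vandermonde matrix shows that $x_{li}(t)-x_{l1}(t)\to0$. Then $\sigma(t)\to0$, although $|\sigma(t)|$ is a nonzero constant. This is a contradiction.

*2) implies 3).* The polynomials $p_k$ tend to zero locally uniformly on $\mathbb C\setminus(-\infty,0]$. By Lemma 2 and Cauchy's integral formula, $p_k(A_l)|_{\mathcal Z}\to0$. Choose $k_0$ larger than $\|L\|$, all $\|N_l\|$ and $6\delta$, and such that $\|p_k(A_l)|_{\mathcal Z}\|\le1/2$ for all $l$ and all $k\ge k_0$.

Number the cycles $h=0,1,\dots$ from the start of stage $k_0$. Let $Z_h$ be the norm of $z$ at the start of cycle $h$. Let $U_h$ and $D_h$ be the norms of $u$ and $d$ over that cycle. In stage $k$, (8) and (9) give

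$$Z_{h+1}\le\tfrac12Z_h+\varepsilon_kD_h,\qquad U_h\le\varepsilon_k(Z_h+D_h),\qquad \varepsilon_k\le\frac1{kR_{k+1}} . \tag{14}$$

Take $\ell_2$ norms over any finite initial range of $h$. Then

$$\|Z\|\le2Z_0+2\|D\|,\qquad \|U\|\le(2Z_0+3\|D\|)/k_0 .$$

By (4), $\|D\|\le\delta\|U\|+\beta_1$. The constant $\beta_1$ includes the effect of the inputs before stage $k_0$ and does not depend on the range. Since $k_0>6\delta$, we obtain $\|D\|\le Z_0+2\beta_1$. Therefore $u$, $d$ and $(Z_h)$ are square summable.

It remains to bound the disagreement inside the cycles. Let $B$ bound all $Z_h$ and $D_h$. By (9) and (14), at the end of stage $k\ge k_0$,

$$Z_h\le2^{-n_k}B+2\varepsilon_kB\le\frac{3B}{kR_{k+1}} .$$

Applying (14) again gives $Z_h\le5B/(kR_{k+1})$ throughout stage $k+1$. The last bound in (8) then gives $\|z(t)\|\le6B/k$ at all times in that stage. Thus $Ly=\sum_lz_l+Ld\to0$, and the network synchronizes.

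Finally, suppose one cycle with $k\ge k_0$ is repeated forever. This controller has finite memory, so it is a stable periodic controller. Inequalities (14) still give square summability of $u$, $d$ and $(Z_h)$, and (8) gives $z(t)\to0$. ∎

## Appendix C. Proof of Theorem 2(a)

*Necessity.* Suppose $\sum_iv_iN_i^{-1}$ is singular, with $N_i\in\mathcal N_l$, $v_i>0$ and $\sum_iv_i=1$. The Laplacian $L=I-\mathbf 1v'$ has left null vector $v$. It is diagonally similar to a positive semidefinite matrix, so its graph belongs to $\mathcal G_0$. Place agents with these residues on it. The network is degenerate, and Theorem 1 applies.

*Sufficiency.* Fix $\theta<\theta_1<\psi<\pi/4$. For each component choose $D_j$ so that $X=D_j^{-1}L_{jj}D_j$ is $\theta_1$-sectorial.

The matrix $P=\mathrm{Re}\,X\ge0$ has diagonal entries at most one and nonpositive off-diagonal entries. With $|x|$ the entrywise modulus,

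$$x^*Px\le x^*Px+|x|'P|x|\le2\|x\|^2 .$$

So $\|X\|\le3$ by (2). Choose $b\ge3$ that bounds all admissible residues and their inverses, and set $\gamma=b^{-4}\cos2\psi$.

*Step 1: one component.* Consider the linear loop with coupling matrix $X$, the component's residues, zero initial state, and $d$ as an external input. Fix a mode and write $A=XNXN^*$. Let $\eta$ and $\tilde\eta$ be the errors in the read and the adjoint query of $\mathrm{Cyc}(\gamma,T)$. Then

$$z^+=\mu_l^\tau\big[(I-\gamma A)z-\gamma Aw\big],\qquad w=X\eta+\gamma^{-1}(N^*)^{-1}\tilde\eta .$$

Over each cycle, $\|w\|\le C_1\|d\|/\sqrt T$. The factor $\mu_l^\tau$ does not affect $\ell_2$ gains. Without it, the transfer function from $w$ to $z$, in the variable $\zeta$, is

$$-I-s(A-sI)^{-1},\qquad s=(1-\zeta)/\gamma .$$

For $|\zeta|>1$ we have $\cos\angle s<\gamma|s|/2$. If $|s|\le2b^4$, this gives $|\angle s|>2\psi$, and Lemma 4 applies. If $|s|>2b^4\ge2\|A\|$, then $\|s(A-sI)^{-1}\|\le2$.

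The transfer function is therefore analytic and uniformly bounded on $|\zeta|>1$. By the second bound in (8), the $\ell_2$ gain from $d$ to $u$ is at most $C_2/\sqrt T$. The constants $C_1,C_2$ do not depend on the network or on $T$. Fix $T\ge T_0$ with $\delta C_2/\sqrt T\le1/2$.

*Step 2: the whole network.* Condition (10) implies nondegeneracy. By Lemma 2, each eigenvalue $s$ of $A_l|_{\mathcal Z}$ is nonzero and satisfies $|\angle s|\le2\theta$. Also $|s|\le b^4$, by the bounds on the diagonal blocks. Hence $|1-\gamma s|<1$, and $I-\gamma A_l$ is Schur stable on $\mathcal Z$.

It follows that $u=u^0+\mathbf Gd$, where $u^0\in\ell_2$ is due to the initial state and $\mathbf G$ is causal, linear and bounded. The operator $\mathbf G$ is block lower triangular. Its diagonal block $\mathbf G_{jj}$ is the loop with coupling matrix $L_{jj}$.

Scaling the signals of component $j$ by $D_j^{-1}$ turns this loop into the one in Step 1. Thus $\delta\|\mathbf G_{jj}\|\le1/2$ in the weighted norm $\|\cdot\|_j=\|D_j^{-1}\cdot\|$. The nonlinear parts act agent by agent, so they satisfy (4) in this norm with the same $\delta$ and a finite offset.

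Let $u^{(j)}$ be the input of component $j$. If $d$ is square summable on all earlier components, then

$$\|\Gamma_tu^{(j)}\|_j\le\tfrac12\|\Gamma_tu^{(j)}\|_j+\text{const}\qquad\text{for all }t .$$

Induction on $j$ gives $u,d\in\ell_2$. Schur stability gives $z\to0$ at the starts of the cycles, and (8) extends this to all times. Hence $Ly\to0$. ∎

## Appendix D. Proofs of Theorem 3 and Theorem 2(b)

Throughout, $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ and $Q(\psi)=I\cos\psi+J\sin\psi$.

### A. Theorem 3(a) and sufficiency in Theorem 3(b)

Take $q(s)=\frac1{16}\left(1-\frac s{16}\right)$. With $w=s/16$,

$$p(s)=1-w+w^2=\frac{1+w^3}{1+w}.$$

If $\mathrm{Re}\,w\ge0$ and $0<|w|\le1/4$, then

$$|1+w^3|^2\le(1+|w|^3)^2<1+|w|^2\le|1+w|^2 .$$

Thus $|p(s)|<1$ for all $s\in\Sigma_{\pi/2}$ with $0<|s|\le4$.

In the norm $\max_i\|x_i\|$, the gain of $L$ is at most two, and those of $N_l$ and $N_l^*$ are at most one. If $\phi(L)\le\pi/4$ and the network is nondegenerate, Lemma 2 therefore makes $p(A_l)$ Schur stable on $\mathcal Z$. By (7) and (8), repeating $\mathrm{Cyc}(q,T_0)$ drives $z$ and $u$ to zero exponentially. This proves part (a).

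By (6), every network built from $\mathcal I_\alpha$ is nondegenerate. Condition (11) says that $\theta\le\pi/4$ or $\alpha+\theta\le\pi/2$. Part (a) covers the first case.

In the second case, replace each adjoint query in the cycle by the identity. Then (7) holds with $LN_1$ in place of $A_1$. Apply Lemma 1 to the scaled diagonal blocks, as in the proof of Lemma 2. The eigenvalues of $LN_1|_{\mathcal Z}$ lie in $\Sigma_{\alpha+\theta}$, are nonzero, and have modulus at most two. So the same polynomial works. ∎

### B. Necessity in Theorem 3(b)

Suppose a solution exists and $\theta>\pi/4$. We show that $\alpha\le\pi/2-\theta$. By Lemma 6, $K$ is nonsingular.

For real $U\in\mathbb R^{m\times2}$, $|\psi|\le\alpha$ and $\epsilon>0$, a positive multiple of $UQ(\psi)U'+\epsilon I$ is an admissible residue. Apply Lemma 6 to it and let $\epsilon\to0$. The matrices $UQ(\psi)U'K$ and $Q(\psi)U'KU$ have the same nonzero eigenvalues, so

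$$\text{the eigenvalues of }Q(\psi)U'KU\text{ lie in }\Sigma_{\pi/2-\theta}. \tag{15}$$

Taking $\psi=0$ and $U=[a\ \ 0]$ gives $K+K'\ge0$.

Suppose $a'Ka=0$ for some real $a\ne0$. Then $K'a=-Ka$. With $U=[a/\epsilon\ \ \epsilon Ka]$, the matrix $U'KU$ tends to $\|Ka\|^2J$ as $\epsilon\to0$. This limit has nonzero imaginary eigenvalues, which contradicts (15). Hence $K+K'>0$.

Since $m\ge2$, we can choose $U$ with $U'(K+K')U=2I$. Then $U'KU$ is a positive multiple of $Q(\psi_0)$ for some $|\psi_0|<\pi/2$. Take $\psi=\pm\alpha$ with the sign of $\psi_0$. Now (15) gives $\alpha+|\psi_0|\le\pi/2-\theta$.

After the nonsingularity of $K$, this argument used only $\theta>0$. With the LTI case of Lemma 6, it therefore also proves Remark 1. ∎

### C. Theorem 2(b)

Fix $\theta>\pi/4$. Take the two residues $Q(\pm\alpha)$, and write $c=\cos\alpha$ and $s=\sin\alpha$. They satisfy (10) for every $\alpha\in(0,\pi/2)$. We show that no solution exists when $c$ is sufficiently small.

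Suppose one exists. By Lemma 6, the eigenvalues of $Q(\pm\alpha)K$ are nonzero and lie in $\Sigma_{\pi/4}$. Hence $\det K>0$ and

$$c\,\mathrm{tr}K\pm s\,\mathrm{tr}(JK)\ge\sqrt{2\det K}.$$

Positive scaling of $K$ does not affect the conditions below, so normalize $\mathrm{tr}K=1$. With $\epsilon=\det K$, we have

$$0<\epsilon\le c^2/2,\qquad \omega:=\mathrm{tr}\big(\mathrm{adj}(K)'K\big)=2\epsilon-\big(\mathrm{tr}(JK)\big)^2=O(c^2). \tag{16}$$

Take two copies of a graph (12), with one agent type on each, and join corresponding nodes by undirected edges of equal weight. The Laplacian is a sum of $\theta$-sectorial matrices. For each small $\lambda>0$, the weights can be chosen so that the graph lies in $\mathcal G_\theta$ and, along a nonconstant eigenvector of (12), the coupling is $\lambda Y$ with

$$Y=e^{\mathrm j\theta}I+\frac1{2\epsilon}\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$

As in Lemma 6, this reduced system must be Schur stable. By Lemma 5, every eigenvalue $g$ of $\mathrm{diag}\{Q(\alpha),Q(-\alpha)\}(Y\otimes K)$ has $\mathrm{Re}\,g\ge0$.

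Put $\nu_1=e^{\mathrm j\theta}$, $\nu_2=\nu_1+1/\epsilon$ and $X_k=\nu_kK-gcI$. Writing an eigenvector as $(a+b,\,a-b)$ turns the eigenvalue equation into

$$X_1a+gsJb=0,\qquad gsJa+X_2b=0 .$$

Eliminate $b$ and use $JX_2J=-\mathrm{adj}(X_2)'$. A nonzero $g$ is an eigenvalue exactly when it is a zero of

$$f(g)=\det X_1\det X_2+g^2s^2\big[\nu_1\nu_2\omega-gc(\nu_1+\nu_2)+2g^2c^2\big]+g^4s^4 ,$$

where $\det X_k=\nu_k^2\epsilon-gc\nu_k+g^2c^2$.

Let $c\to0$. By (16), $\det X_1/c\to-g\nu_1$, $\det X_2/\nu_2\to1$ and $1/(c\nu_2)\to0$. Therefore

$$\frac{f(g)}{c\nu_2}\longrightarrow-g\,(g^2+e^{\mathrm j\theta}),$$

locally uniformly in $g$ and uniformly over all $K$ satisfying (16). The limit vanishes at $g=\mathrm je^{\mathrm j\theta/2}$, which has negative real part. By Rouché's theorem, $f$ has a zero with negative real part whenever $c$ is below a bound depending only on $\theta$. This contradiction completes the proof. ∎
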